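# Local minima of the Whittle function for multivariate state space models: uniqueness outside a boundary layer of width log n / n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Whittle estimator of a state space model is defined as the global minimizer of a non-convex function, but it is computed by local search. We study when the two agree for stationary multivariate models of known order, driven by noise with a finite moment of order $2+\delta$. For almost every true model we prove that, almost surely for large $n$, the Whittle function has exactly one local minimum among all models whose moving average zeros keep a distance $M\log n/n$ from the unit circle, where $M$ is a sufficiently large constant. Compactness and separation from pole-zero cancellations are not assumed. In the discrete-time parametrization this rate is sharp. For almost every Gaussian model of order at least two and every $\eta>0$, with probability tending to one there are $n^{1-\eta}$ spurious local minima at distance at least $c\log n/n$, for some $c>0$. The limit function has no spurious local minimum for any true model. The uniqueness results carry over to sampled Lévy-driven models that are invertible, have an invertible leading moving average coefficient and satisfy the Nyquist condition.

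## 1 Introduction

A continuous-time linear state space model driven by a Lévy process $L$ is given by
$$dX_t=AX_t\,dt+B\,dL_t,\qquad Y_t=CX_t\in\mathbb R^m .\tag{1.1}$$
Its stationary solutions are the multivariate CARMA processes, and sampling them on a grid gives VARMA processes. Schlemm and Stelzer (2012) proved consistency and asymptotic normality of the quasi maximum likelihood estimator for such samples. Fasen-Hartmann and Mayer (2020) did the same for the Whittle estimator.

Both results concern a global optimizer over a compact set of minimal models. A numerical routine returns a local optimizer, and no suitable compact set is known in advance. The gap matters in practice. Wheeler and Ionides (2023) report that standard software often stops at inferior local optima even for scalar ARMA models. The recent VARMA theory of Paulin and Elvira (2026) also leaves the optimization error uncertified.

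The classical positive result is due to Åström and Söderström (1974): for correctly specified scalar ARMA models, the *limit* of the likelihood has no spurious local optimum. Stoica and Söderström (1982) treated multivariate moving averages. Closely related results come from control theory.

- Bernstein and Hyland (1985) reduce the first order conditions for a minimal state estimator to a projection of the true system.
- Tang, Zheng and Li (2023) show that minimal critical points of the LQG cost are globally optimal.
- Zheng, Sun, Fazel and Li (2022) escape from non-minimal saddles by moving a cancelled pole.
- Umenberger et al. (2022) obtain global convergence for a regularized filtering problem.

These papers treat the population criterion. Uniform convergence transfers such statements to the sample on compact sets where the critical points are non-degenerate (cf. Mei, Bai and Montanari 2018). This excludes the two regions where trouble is expected, namely nearly cancelling poles and zeros, and zeros close to the unit circle (cf. Hannan 1982). We know of no result that counts the local minima of the sample criterion there, even for scalar Gaussian ARMA models.

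In this paper we treat both regions. Let the order $q$ of the true model be known, and let $\rho$ be the spectral radius of the fitted prediction filter.

1. For every true model, all local minima of the limit function are global (Theorem 1).
2. For almost every true model with $2+\delta$ moments, there is a constant $M$ such that the Whittle function eventually has exactly one local minimum with $\rho\le1-M\log n/n$. If $m\ge2$, all other critical points in this region are strict saddles (Theorem 2).
3. For almost every Gaussian model with $q\ge2$ and every $\eta>0$, there is $c>0$ such that, with probability tending to one, at least $n^{1-\eta}$ spurious local minima satisfy $\rho\le 1-c\log n/n$ (Theorem 3).

Theorem 1 adapts the control-theoretic ideas above. The main results are Theorems 2 and 3. They rest on a parametrization of all true models that have a given critical point, and on a rescaling argument at the unit circle. The repelling effect of the boundary has a precedent in scalar rational $H^2$ approximation (Baratchart and Olivi 1988). We do not claim that a particular algorithm stays outside the boundary layer.

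Section 2 introduces the parametrization. Section 3 states the results, and Section 4 transfers the uniqueness statements to (1.1). The proofs are in Section 5, and an auxiliary estimate is in Section 6.

### Notation

We write $\rho(F)$ for the spectral radius, $F^*$ for the conjugate transpose and $|F|$ for the Frobenius norm. For $g(z)=\sum_{i\ge0}g_iz^i$, put $\|g\|^2=\sum_i|g_i|^2$. A frequency $\omega$ is identified with the point $z=e^{-i\omega}$ of the unit circle $\mathbb T$. The symbol $\perp$ means uncorrelated, and $\Pr_t$ is the linear projection onto the span of $Y_j$, $j\le t$. The constant $\mathfrak C$ may vary between occurrences.

## 2 Preliminaries

We index the observations by integers and denote them by $Y_1,\dots,Y_n$.

**Assumption A.**

(A1) $Y_t=CX_t$, where $X$ is the stationary solution of $X_t=A_\Delta X_{t-1}+Z_t$ and $\rho(A_\Delta)<1$. The $Z_t$ are i.i.d. and centered, with $\mathbb E|Z_1|^{2+\delta}<\infty$ for some $\delta>0$.

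(A2) The spectral density $f$ of $Y$ is everywhere positive definite.

This covers causal invertible VARMA processes and the sampled models of Fasen-Hartmann and Mayer (2020), provided the noise has $2+\delta$ moments. The linear innovations are $e_t=\Pi_0(\mathsf B)Y_t$, with covariance $V_0$, where $\mathsf B$ is the backshift operator. The filter $\Pi_0$ is rational, and it is analytic and invertible on the closed unit disc.

Fix $\kappa\in\{0,1\}$. Let $\Theta_q$ be the set of real matrices
$$\theta=\begin{pmatrix}D&H\\K&F\end{pmatrix},\qquad D\in\mathbb R^{m\times m},\quad F\in\mathbb R^{q\times q},\quad\rho(F)<1,$$
with $D=0$ if $\kappa=0$. Define
$$\Pi_\theta(z)=I_m-z^\kappa\big(D+zH(I-zF)^{-1}K\big).$$
The choice $\kappa=0$ gives the usual discrete-time models of McMillan degree at most $q$. The choice $\kappa=1$ belongs to sampled continuous-time models with $m+q$ states (see Section 4). All results of Section 3 hold for both choices. The poles of $\Pi_\theta$, which are reciprocals of eigenvalues of $F$, are the moving average zeros.

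We call $\theta$ *minimal* if $(F,K,H)$ is controllable and observable. Two parameters are *similar* if they differ by a change of basis in $\mathbb R^q$. The *order* of a filter is the size of $F$ in a minimal representation. We write $\Pi_0=\Pi_{\theta_0}$ with $\theta_0$ minimal of order $q_0$.

We use two facts from realization theory (Hannan and Deistler 1988; Moore 1981).

**(F1)** Minimal representations are unique up to similarity. The filters of order $q$ form an analytic manifold of dimension $2qm+\kappa m^2$, with charts given by finitely many Taylor coefficients. The filters of order at most $q$ that are sufficiently $\|\cdot\|$-close to a filter of order $q$ lie in any prescribed chart around it.

**(F2)** A stable minimal triple, real or complex, is similar to a *balanced* one. This means that
$$\Sigma=F\Sigma F^*+KK^*=F^*\Sigma F+H^*H,\tag{2.1}$$
where $\Sigma$ is the diagonal matrix of singular values of the Hankel matrix $(HF^{i+j}K)_{i,j\ge0}$. For a non-minimal triple, scaling the blocks of the Kalman decomposition gives similar triples that converge to the direct sum of a balanced minimal triple and a triple $(F_2,0,0)$.

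For a spectral measure $\mu$ of a real process, set
$$V_\mu(\theta)=\int\Pi_\theta\,d\mu\,\Pi_\theta^*,\qquad W_\mu(\theta)=\log\det V_\mu(\theta).$$
Let $I_n(\omega)=(2\pi n)^{-1}(\sum_{t=1}^nY_tz^t)(\sum_{t=1}^nY_tz^t)^*$ be the periodogram, and let
$$\mu_0=f(\omega)\,d\omega,\qquad\mu_n=\frac\pi n\sum_{j=-n+1}^nI_n(\pi j/n)\,\delta_{\pi j/n}.$$
We write $V,W$ when $\mu=\mu_0$ and $V_n,W_n$ when $\mu=\mu_n$. By the ergodic theorem, $\mu_n\to\mu_0$ weakly, almost surely.

The Whittle function of Fasen-Hartmann and Mayer (2020), in the version whose penalty is the log determinant of the innovation covariance $\mathsf V$, is
$$\operatorname{tr}\big(\mathsf V^{-1}V_n(\theta)\big)+\log\det\mathsf V.\tag{2.2}$$
Its local minima are the pairs with $\mathsf V=V_n(\theta)>0$ and $\theta$ a local minimum of $W_n$. We therefore work with $W_n$. Local minima always refer to the open set $\Theta_q$. Since $e_t$ is orthogonal to the past,
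$$V(\theta)=V_0+\int(\Pi_\theta-\Pi_0)\,d\mu_0\,(\Pi_\theta-\Pi_0)^*.\tag{2.3}$$

## 3 Local minima of the Whittle function

### 3.1 The limit function

**Theorem 1.** *Let Assumption A hold and let $q\ge q_0$. If $\theta\in\Theta_q$ is a local minimum of $W$, or a minimal critical point of $W$, then $\Pi_\theta=\Pi_0$.*

Other critical points exist, because a critical point of lower order can be padded with cancelled poles. We need to know whether sampling noise can turn them into local minima. For $\theta\in\Theta_r$ and $V=V(\theta)$, define the stationary processes
$$x_{t+1}=Fx_t+KY_t,\qquad\varepsilon_{t+\kappa}=Y_{t+\kappa}-DY_t-Hx_t,$$
$$p_t=\sum_{j\ge0}(F^\top)^jH^\top V^{-1}\varepsilon_{t+\kappa+j},\qquad v_t=\binom{Y_t}{x_t},\qquad u_t=\binom{V^{-1}\varepsilon_{t+\kappa}}{p_{t+1}}.$$
Differentiating the recursion shows that the derivative of $W$ in direction $\dot\theta$ is
$$-2\,\mathbb E[u_t^\top\dot\theta\,v_t].\tag{3.1}$$
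The effect of an additional state with eigenvalue $\lambda$ is described by
$$\mathcal G_\theta(\lambda)=\sum_{j\ge1}\lambda^{j-1}\,\mathbb E[u_tv_{t-j}^\top],\qquad|\lambda|\le1 .$$

**Assumption B.** For every $r<q_0$ the following holds.

(B1) If $\theta\in\Theta_r$ is a minimal critical point of $W$, then $\mathcal G_\theta(\lambda)$ is not the zero matrix for $|\lambda|=1$. If $m\ge2$, the same holds for $|\lambda|<1$.

(B2) The minimal critical points of $W$ in $\Theta_r$ give only finitely many filters.

Let $\mathcal P_q$ be the open set of true parameters of order $q$. It consists of the pairs $(\theta_0,V_0)$ with $\theta_0\in\Theta_q$ minimal, $\Pi_{\theta_0}$ invertible on the closed disc, and $V_0>0$.

**Proposition 1.** *There is a non-zero polynomial such that Assumption B holds at every point of $\mathcal P_q$ where this polynomial does not vanish.*

### 3.2 Uniqueness of the local minimum

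For a complex matrix measure $\nu$ on $\mathbb T$ and $0<s\le1$, put
$$\mathcal C_\nu(\lambda)=\int\frac{d\nu}{1-\lambda z},\qquad\|\nu\|_s=\sup_{|\lambda|\le1-s/2}\left(|\mathcal C_\nu(\lambda)|+\Big|\int\frac{d\nu}{1-\lambda\bar z}\Big|\right).$$
A *second order critical point* is a critical point with positive semidefinite Hessian. The next result is deterministic. Its essential feature is that $\epsilon$ does not depend on $s$.

**Proposition 2.** *Let Assumptions A and (B1) hold and let $q=q_0$. For every $\eta>0$ there is $\epsilon>0$ with the following property. Let $0<s\le1-\rho(F_0)$ and let $\mu$ be a spectral measure with $\|\mu-\mu_0\|_s\le\epsilon$. Let $\theta\in\Theta_q$ satisfy $\rho(F)\le1-s$. Suppose that $\theta$ is a local minimum of $W_\mu$, or that $m\ge2$ and $\theta$ is a second order critical point of $W_\mu$. Then $\|\Pi_\theta-\Pi_0\|<\eta$.*

**Proposition 3.** *Under Assumption A there is a constant $\mathfrak C$ such that, for every $M\ge1$,*
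$$\limsup_{n\to\infty}\|\mu_n-\mu_0\|_{M\log n/n}\le\mathfrak C M^{-1/2}\quad\text{a.s.}$$

These two propositions give the first main result.

**Theorem 2.** *Let Assumptions A and (B1) hold and let $q=q_0\ge1$. There is a constant $M$, depending on the true model, such that almost surely for all large $n$ the set*
$$\Theta_{q,n}=\{\theta\in\Theta_q:\ \rho(F)\le1-M\log n/n\}$$
*contains exactly one local minimum $\widehat\theta_n$ of $W_n$, up to similarity. It minimizes $W_n$ over $\Theta_{q,n}$, and $\|\Pi_{\widehat\theta_n}-\Pi_0\|\to0$. If $m\ge2$, the Hessian of $W_n$ has a negative eigenvalue at every other critical point in $\Theta_{q,n}$.*

**Remark.** For large $n$, a local search that ends at a local minimum in $\Theta_{q,n}$ has therefore found the Whittle estimator, whatever its starting value was. Theorem 2 makes no statement about true parameters that violate (B1).

### 3.3 The boundary layer

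The second main result shows that $M$ cannot be replaced by a small constant.

**Theorem 3.** *Let Assumptions A and (B2) hold, let $Y$ be Gaussian and let $q=q_0\ge2$. For every $\eta\in(0,1)$ there is $c>0$ such that, with probability tending to one, $W_n$ has at least $n^{1-\eta}$ local minima with pairwise different filters that satisfy*
$$\rho(F)\le1-c\log n/n\qquad\text{and}\qquad W_n(\theta)\ge W_n(\theta_0)+c .$$

## 4 Sampled continuous-time models

Consider (1.1) with $N=m+q$ states, $q\ge1$, an $m$-dimensional centered driver and invertible $CB$. This includes the MCARMA$(p,p-1)$ models with invertible leading moving average coefficient. After linear transformations of $X$ and $L$ we have $C=B^\top=(I_m,0)$.

Let $A_{22}$ be the lower right $q\times q$ block of $A$. Its eigenvalues are the zeros of the model. Let $\Theta^c$ be the open set of pairs $\vartheta=(A,\Sigma_L)$ that satisfy the following conditions.

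(C1) The eigenvalues of $A$ and of $A_{22}$ have negative real parts, and $\Sigma_L=\operatorname{Cov}(L_1)>0$.

(C2) The triple $(A,B,C)$ is minimal.

(C3) The eigenvalues of $A$ have imaginary parts in $(-\pi/\Delta,\pi/\Delta)$, where $\Delta$ is the sampling step.

The Whittle function of $\vartheta$ is (2.2), evaluated at the innovation filter and the innovation covariance of the sampled model. Let $\rho(\vartheta)$ be the spectral radius of the closed loop matrix of its steady state Kalman filter.

**Corollary 1.** *Let the true parameter $\vartheta_0$ lie in $\Theta^c$ and let $\mathbb E|L_1|^{2+\delta}<\infty$. Identify parameters that differ by a change of basis in the last $q$ coordinates.*

*(a) The only local minimum of the limit Whittle function on $\Theta^c$ is $\vartheta_0$.*

*(b) For $\vartheta_0$ outside a closed Lebesgue null subset of $\Theta^c$, there is $M$ such that, almost surely for large $n$, the Whittle function has exactly one local minimum in $\Theta^c$ with $\rho(\vartheta)\le1-M\log n/n$. This local minimum is strongly consistent.*

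## 5 Proofs

For fixed $\theta$ with $V_\mu(\theta)>0$, put
$$\langle E,E'\rangle_\mu=\int\operatorname{tr}\big(V_\mu(\theta)^{-1}E\,d\mu\,E'^*\big).$$
Then $\theta$ is critical if and only if $\langle\Pi_\theta,\dot\Pi\rangle_\mu=0$ for all directional derivatives $\dot\Pi$ of $\Pi_\theta$. By linearity this extends to complex directions.

### 5.1 Proofs of Section 3.1

**Lemma 1.** *If $\theta$ is a non-minimal local minimum of $W_\mu$ and $V_\mu(\theta)>0$, then $V_\mu(\theta')\ge V_\mu(\theta)$ for all $\theta'$ of any order.*

*Proof.* Suppose that $(F,H)$ is unobservable. In a suitable basis, $H=(H_1,0)$ and $F_{12}=0$. Then $\Pi_\theta$ does not depend on $K_2$ or $F_{22}$, so small changes of these blocks give further local minima. We subtract the first order conditions for $H_2$ at two values of $K_2$ and obtain
$$\big\langle\Pi_\theta,\ z^{\kappa+1}\dot H(I-zF')^{-1}\dot K\big\rangle_\mu=0$$
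for all $\dot H,\dot K$ and all $F'$ near $F_{22}$. If $(F,K)$ is uncontrollable, the same identity follows with the roles of $H_2$ and $K_2$ exchanged.

Take $F'=F_{22}+tI$, and let the columns of $\dot K$ be multiples of an eigenvector of $F_{22}$ with eigenvalue $\lambda$. Then $\Pi_\theta$ is orthogonal to $z^{\kappa+1}E/(1-(\lambda+t)z)$ for all constant matrices $E$ and small $t$. By analyticity it is orthogonal to $z^jE$ for all $j>\kappa$. If $\kappa=1$, criticality in $D$ adds the case $j=1$. The claim follows from the Pythagorean theorem. ∎

The next lemma describes the true models that have a given critical point.

**Lemma 2.** *Let $\theta\in\Theta_r$ be a minimal critical point of $W$ and let $V=V(\theta)$. Then $\Pi_\theta$ is invertible on the closed disc and $k=q_0-r\ge0$. If $k=0$, then $\Pi_\theta=\Pi_0$. If $k\ge1$, there are matrices*
$$\alpha\in\mathbb R^{k\times k},\qquad\beta\in\mathbb R^{k\times(m+r)},\qquad\gamma\in\mathbb R^{(m+r)\times k}$$
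*with the following properties.*

*(i) The pair $(\alpha,\gamma)$ is observable. Moreover $\beta J_1=0$ and $J_2\gamma=0$, where $J_1,J_2$ have rank $r$ and are rational functions of $(\theta,V)$.*

*(ii) The autocovariances of $Y$ are rational functions of $(\theta,V,\alpha,\beta,\gamma)$. These functions and the conditions in (i) are invariant under changes of basis in $\mathbb R^r$ and $\mathbb R^k$.*

*(iii) If $\mathcal G_\theta(\lambda)=0$ and $|\lambda|\le1$, then $(I-\lambda\alpha)R=\beta$ and $\gamma R=0$ for some complex matrix $R$.*

*Proof.* Let $x^0_t$ be the state of the true filter $\theta_0$. Controllability and (A2) give $\operatorname{Cov}(v_t)>0$. Observability gives
$$Q=\sum_{j\ge0}(F^\top)^jH^\top V^{-1}HF^j>0 .$$

**The case $\kappa=1$.** By (3.1), $\varepsilon_{t+1}$ and $p_{t+1}$ are orthogonal to $v_t$. Hence so is $p_t=H^\top V^{-1}\varepsilon_{t+1}+F^\top p_{t+1}$.

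Since $v_{t+1}=\theta v_t+\binom{\varepsilon_{t+1}}0$, the matrix $\Gamma=\operatorname{Cov}(v_t)$ satisfies
$$\Gamma=\theta\Gamma\theta^\top+\operatorname{diag}(V,0).$$
A left eigenvector of $\theta$ with eigenvalue of modulus at least one would have first block zero. This contradicts controllability. Thus $\rho(\theta)<1$, and $\Gamma$ is a rational function of $(\theta,V)$. Also $\det\Pi_\theta(z)=\det(I-z\theta)/\det(I-zF)$ has no zero in the closed disc.

Write $x_t^0=T_0Y_t+Tx_t+\zeta_t$ with $\zeta_t\perp v_t$, and put $\xi_t=x_t^0-T_0Y_t$. Then
$$\Pr\nolimits_t\binom{Y_{t+1}}{\xi_{t+1}}=\mathsf A\binom{Y_t}{\xi_t},$$
where $\mathsf A$ is conjugate to $\theta_0$. For the stacked vector $w_t=(Y_t;\xi_t;x_t)$, this identity and the filter recursion give $\Pr_tw_{t+1}=\mathbb Aw_t$ and $\Pr_t\varepsilon_{t+1}=\mathbb Lw_t$. Here $\mathbb A$ is block triangular and stable. Therefore $\Pr_tp_t=\mathsf Pw_t$, where
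$$\mathsf P=\sum_{j\ge0}(F^\top)^jH^\top V^{-1}\mathbb L\mathbb A^j=(P_0,P,-Q),\qquad\mathsf P=H^\top V^{-1}\mathbb L+F^\top\mathsf P\mathbb A.\tag{5.1}$$

The relation $p_t\perp v_t$ gives $P_0=0$ and $PT=Q$. Hence $r\le q_0$, and we can choose the basis for $\xi$ so that $T=\binom I0$ and $P=(Q,0)$. In this basis,
$$\xi_t^1=x_t+\zeta_t^1,\qquad\xi^2_t=\zeta^2_t,\qquad\Pr\nolimits_tp_t=Q\zeta_t^1 .$$
So $p_{t+1}\perp v_t$ means $\zeta^1_{t+1}\perp v_t$. Consequently
$$\binom{Y_{t+1}}{\xi^1_{t+1}}-\theta v_t=\binom{\varepsilon_{t+1}}{\zeta^1_{t+1}}\perp v_t .$$
This identifies the upper left block of $\mathsf A$, and we obtain
$$\mathsf A=\begin{pmatrix}\theta&\gamma\\\beta&\alpha\end{pmatrix},\qquad\Pr\nolimits_t\binom{\varepsilon_{t+1}}{\zeta^1_{t+1}}=\binom HF\zeta^1_t+\gamma\zeta_t^2.\tag{5.2}$$
If $k=0$, then $\Pr_t\varepsilon_{t+1+j}=HF^j\zeta_t\perp Y_t$ for all $j\ge0$. Thus $\varepsilon=e$ and $\Pi_\theta=\Pi_0$.

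Let $k\ge1$. The relation $\zeta^2_{t+1}\perp x_{t+1}=(K,F)v_t$ and the $\xi^2$ columns of (5.1) give
$$\beta\,\Gamma(K,F)^\top=0,\qquad(H^\top V^{-1},F^\top Q)\,\gamma=0 .$$
Both coefficient matrices have rank $r$ by minimality. An unobservable eigenvector of $(\alpha,\gamma)$ would give one of the true model. This proves (i). Statement (ii) follows from
$$\mathbb E[Y_{t+j}Y_t^\top]=(I_m,0)\,\mathsf A^j\operatorname{diag}(\Gamma,0)\,(I_m,0)^\top,\qquad j\ge0 .$$

For (iii), write $[a]=\sum_{j\ge1}\lambda^{j-1}\mathbb E[a_tv_{t-j}^\top]$ and $a^+_t=a_{t+1}$. Then
$$[a]=\mathbb E[a_{t+1}v_t^\top]+\lambda[a^+].\tag{5.3}$$
The hypothesis $[u]=0$ gives $[\varepsilon^+]=0$ and $[p^+]=[p]=0$. Hence $[\zeta^1]=[\zeta^{1+}]=0$, and (5.2) gives $\gamma[\zeta^2]=0$.

Put $\Xi=\Gamma+\lambda[v]$. By (5.3), $[v]=\theta\Xi$ and $[\zeta^2]=\beta\Xi+\lambda\alpha[\zeta^2]$. The first identity gives $(I-\lambda\theta)\Xi=\Gamma$, so $\Xi$ is invertible. Take $R=[\zeta^2]\Xi^{-1}$.

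**The case $\kappa=0$.** Now (3.1) says that $\varepsilon_t\perp x_t$ and $p_{t+1}\perp v_t$. Hence $p_t\perp x_t$. Put $\bar A=F+KH$ and $\bar A_0=F_0+K_0H_0$.

Replace $v_t$ by its invertible transform $\tilde v_t=(\varepsilon_t;x_t)$, which has covariance $\Gamma=\operatorname{diag}(V,\Gamma_x)$. Since $x_{t+1}=(K,\bar A)\tilde v_t$, we have $\Gamma_x=\bar A\Gamma_x\bar A^\top+KVK^\top$. As before, $\bar A$ is stable, $\Gamma$ is rational in $(\theta,V)$, and $\Pi_\theta$ is invertible on the closed disc.

Write $\xi_t=x_t^0=Tx_t+\zeta_t$ with $\zeta_t\perp x_t$. The analogue of (5.1) is
$$\Pr\nolimits_{t-1}p_t=P\xi_t-Qx_t,\qquad P=H^\top V^{-1}H_0+F^\top(P\bar A_0-QKH_0).$$
Again $PT=Q$, and we choose the basis as above. Then $\zeta^1_{t+1}\perp\tilde v_t$. Let $\beta=(\beta_1,\beta_2)$ be the regression matrix of $\xi^2_{t+1}$ on $\tilde v_t$. The orthogonality relations give
$$H_0=(H,\gamma_1),\qquad\bar A_0=\begin{pmatrix}\bar A&\gamma_2\\\beta_2&\alpha\end{pmatrix},\qquad\Pr\nolimits_{t-1}\binom{\varepsilon_t}{\zeta^1_{t+1}}=\binom HF\zeta_t^1+\binom{\gamma_1}{\gamma_2-K\gamma_1}\zeta_t^2 .$$
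If $k=0$, then $\zeta_{t+1}\perp Y_t$ gives $\varepsilon=e$.

For $k\ge1$ put $\gamma=(\gamma_1;\gamma_2)$. The argument for (i) is unchanged and yields
$$J_1=\Gamma(K,\bar A)^\top,\qquad J_2=(H^\top V^{-1}-F^\top QK,\ F^\top Q).$$
For (ii), the autocovariance at lag zero is $V+H\Gamma_xH^\top$. At lag $j\ge1$ it is
$$H_0\bar A_0^{j-1}\begin{pmatrix}K&\bar A\\\beta_1&\beta_2\end{pmatrix}\Gamma\,(I_m,H)^\top .$$

For (iii), define $[\,\cdot\,]$ with $\tilde v$ in place of $v$. Then $[\varepsilon]$, $[\zeta^1]$ and $[\zeta^{1+}]$ vanish, so $\gamma[\zeta^2]=0$. With $\Xi=\Gamma+\lambda[\tilde v]$, formula (5.3) gives
$$[\tilde v]=\begin{pmatrix}0&0\\K&\bar A\end{pmatrix}\Xi,\qquad[\zeta^2]=\beta\Xi+\lambda\alpha[\zeta^2].$$
We conclude as before. ∎

*Proof of Theorem 1.* For a minimal critical point, apply Lemma 2 with $r=q\ge q_0$. For a non-minimal local minimum, apply Lemma 1 and (2.3). ∎

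*Proof of Proposition 1.* We use the dimension formula for fibres of semialgebraic maps (Bochnak, Coste and Roy 1998). Put $d_q=2qm+\kappa m^2+m(m+1)/2$.

The autocovariances up to lag $2(m+q)$ determine a model of order $q$. By (F1), the map from $\mathcal P_q$ to this vector of autocovariances has fibres of dimension $q^2$, while $\dim\mathcal P_q=d_q+q^2$. It therefore suffices to show that the vectors of models violating Assumption B lie in a semialgebraic set of dimension less than $d_q$.

Fix $r<q$ and $k=q-r$. Let $\mathcal T$ be the set of tuples $(\theta,V,\alpha,\beta,\gamma)$ with $(\theta,V)\in\mathcal P_r$ that satisfy Lemma 2(i). For fixed $(\theta,V)$, the linear constraints say that
$$\beta=\tilde\beta U_1,\qquad\gamma=U_2\tilde\gamma,$$
where $U_1,U_2$ are fixed matrices of rank $m$, and $\tilde\beta\in\mathbb R^{k\times m}$ and $\tilde\gamma\in\mathbb R^{m\times k}$ are free. Hence $\dim\mathcal T=d_q+r^2+k^2$. The group $GL(r)\times GL(k)$ acts freely on $\mathcal T$ and preserves the autocovariances.

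If (B2) fails, the fibre of $\mathcal T$ over the autocovariance vector contains infinitely many filters $\Pi_\theta$, each with a full orbit. This fibre then has dimension greater than $r^2+k^2$. Such vectors form a set of dimension less than $d_q$.

If (B1) fails, the tuple satisfies the equations in Lemma 2(iii), with $|\lambda|=1$ if $m=1$. These tuples form an invariant semialgebraic subset of $\mathcal T$. We show that it has positive codimension.

Outside a proper algebraic set, $(\alpha,\tilde\beta)$ is controllable and $\alpha$ is observable from the first row $c^\top$ of $\tilde\gamma$. Controllability and $(I-\lambda\alpha)R=\beta$ force $I-\lambda\alpha$ to be invertible. Hence
$$c^\top\operatorname{adj}(I-\lambda\alpha)\,\tilde\beta=0 .$$
The map $b\mapsto c^\top\operatorname{adj}(I-\lambda\alpha)b$ is a linear bijection from $\mathbb R^k$ onto the real polynomials in $\lambda$ of degree less than $k$. So for $m\ge2$, we require $m$ freely varying polynomials to have a common zero. For $m=1$, we require one such polynomial to have a zero on $\mathbb T$. Each condition has positive codimension. ∎

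### 5.2 Proofs of Section 3.2

We use the spaces $\mathcal R(\Lambda)$, the quantity $\chi$ and Lemma 3 from Section 6.

*Proof of Proposition 2.* By (6.2) and (A2), for small $\epsilon$ the $L^2(\mu)$ norm is uniformly equivalent to $\|\cdot\|$ on all the spaces $\mathcal R(\Lambda)$ used below. Applying (6.2) to linear combinations of the rows of $\Pi_\theta$ gives
$$(1-\mathfrak C\epsilon)V(\theta)\le V_\mu(\theta)\le(1+\mathfrak C\epsilon)V(\theta)\qquad\text{if }\rho(F)\le1-s .$$
For such $\theta$, formula (2.3) then yields
$$W_\mu(\theta)\le W_\mu(\theta_0)\quad\Longrightarrow\quad\|\Pi_\theta-\Pi_0\|^2\le\mathfrak C\epsilon.\tag{5.4}$$

Suppose that the proposition fails along a sequence $(\epsilon,s,\mu,\theta)$ with $\epsilon\to0$. We suppress the index, pass to subsequences freely and write $\Pi=\Pi_\theta$. Every $\theta$ in the sequence is second order critical. If $m=1$, it is also minimal, by Lemma 1 and (5.4). Second order criticality is preserved by similarities and by the limits in (F2).

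**Step 1: Splitting off the boundary eigenvalues.** Criticality in $(D,H)$ gives $V_\mu(\theta)\le\mu(\mathbb T)$. Thus $V_\mu(\theta)$, its inverse and $\|\Pi\|$ are bounded.

Assume that the eigenvalues of $F$ converge. Let $\Lambda^I$ list those with limit in the open disc, and $\Lambda^B$ those with limit on $\mathbb T$. After a real similarity, $F=\operatorname{diag}(F^I,F^B)$ and
$$\Pi=\Pi^I-z^{\kappa+1}g,\qquad\Pi^I\in\mathcal R(\Lambda^I,0,0),\quad g\in\mathcal R(\Lambda^B).$$
Put $\sigma=\max_{\lambda\in\Lambda^B}(1-|\lambda|)$, with $\sigma=0$ if $\Lambda^B$ is empty. Then $\sigma\to0$, and the two lists have $\chi\le\mathfrak C\sqrt\sigma$.

Formula (6.2) for Lebesgue measure shows that $\|\Pi^I\|$ is bounded. Scaling the output matrix of the second block gives $\langle\Pi,z^{\kappa+1}g\rangle_\mu=0$. Since $\|\mu\|_s$ is bounded, (6.2) now gives
$$\|g\|\le\mathfrak C\sqrt\sigma.\tag{5.5}$$

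Bring the interior block to the form in (F2). Its Hankel singular values are bounded, by (6.1). On its minimal part, (2.1) gives $F_{ab}^2\Sigma_{bb}\le\Sigma_{aa}$ and $F_{ab}^2\Sigma_{aa}\le\Sigma_{bb}$, so $|F_{ab}|\le1$. The input and output matrices are bounded by (2.1). The decoupled part can be made bounded by a further similarity.

Pass to the limit in (2.1). The rows and columns belonging to vanishing singular values decouple. Hence the limit of the interior block is the direct sum of a minimal $\theta_*\in\Theta_r$ and a stable triple $(F_2,0,0)$. By (5.5), $\Pi\to\Pi_*:=\Pi_{\theta_*}$ and $V_\mu(\theta)\to V_*:=V(\theta_*)$. By (6.2), the first order conditions for the interior block pass to the limit. So $\theta_*$ is a critical point of $W$.

**Step 2: There are no boundary eigenvalues.** Suppose that $\Lambda^B$ is not empty, so that $r<q$. Choose $\lambda_1\in\Lambda^B$ with $1-|\lambda_1|=\sigma$, and let $\tau=\lambda_1/|\lambda_1|\to\tau_*=e^{i\omega_*}$.

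For each $\lambda\in\Lambda^B$ we may assume that $\chi(\lambda,\lambda_1)$ either tends to zero or stays bounded below. Let $\Lambda^c$ list the eigenvalues of the second kind. They satisfy
$$|\lambda-\tau|\le\mathfrak C\sigma,\qquad1-|\lambda|\ge\sigma/\mathfrak C,$$
and $\chi(\Lambda^c,\Lambda^B\setminus\Lambda^c)\to0$. Split $g=g^c+g^o$ accordingly. The two parts are asymptotically orthogonal by (6.2), so both have norm $O(\sqrt\sigma)$.

Let $G$ be the upper left $m\times m$ block of $\mathcal G_{\theta_*}$. Define
$$(g,h)_\flat=2\pi\sum_{i\ge0}\operatorname{tr}\big(V_*^{-1}g_if(\omega_*)h_i^*\big).$$
We claim that, uniformly in $h\in\mathcal R(\Lambda^c,\Lambda^c)$,
$$\langle\Pi,z^{\kappa+1}h\rangle_\mu=\operatorname{tr}\big(G(\bar\tau_*)h_0^*\big)-(g^c,h)_\flat+o(\sqrt\sigma)\|h\|.\tag{5.6}$$
We check the three parts of $\Pi$ in turn.

- By (6.2), $g^o$ contributes $o(\sqrt\sigma)\|h\|$.
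- In the term with $\Pi^I$, replacing $\mu$ by $\mu_0$ costs $O(\epsilon\sqrt\sigma)\|h\|$. For $h=E/(1-\lambda z)$ with $\lambda\to\tau_*$, the resulting term is $\operatorname{tr}(G(\bar\tau_*)E^*)+o(|E|)$. Integrating this over the representation (6.1) of $h$ gives the first term of (5.6).
- For $g^c$, insert (6.1) and (6.3). On the relevant supports, $\mathcal C_\mu(\lambda)+\mathcal C_\mu(\lambda')^*-\mathcal C_\mu(0)$ tends uniformly to $2\pi f(\omega_*)$. This gives the second term.

We first use the derivative with respect to the width of the cluster. Let $\mathsf E$ be the spectral projection of $F$ for $\Lambda^c$. The direction $\dot F=(F-\tau I)\mathsf E$ gives $\dot\Pi=-z^{\kappa+1}h$, where
$$h_0=0,\qquad h_i=i\,(g^c_i-\tau g^c_{i-1}).$$
By (6.1),
$$|g_i^c|+\sigma^{-1}|g^c_{i+1}-\tau g^c_{i}|\le\mathfrak C\sqrt\sigma\,e^{-i\sigma/\mathfrak C}\|g^c\|.\tag{5.7}$$
In particular $\|h\|\le\mathfrak C\|g^c\|$. Let $|\cdot|_\flat$ be the norm on coefficients that belongs to $(\cdot,\cdot)_\flat$. Summation by parts gives
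$$2\operatorname{Re}(g^c,h)_\flat=-(g^c,g^c)_\flat+\sum_{i\ge1}i\,|g_i^c-\tau g^c_{i-1}|_\flat^2=-(1+O(\sigma))(g^c,g^c)_\flat .$$
For this $h$ the left side of (5.6) vanishes. Hence
$$\|g^c\|=o(\sqrt\sigma).\tag{5.8}$$
By (5.7), $\sum_i(i+1)|g_i^c|^2\le\mathfrak C\|g^c\|^2/\sigma\to0$. So the Hankel singular values of $g^c$ tend to zero.

Next we use the second order condition. Put $R(z)=z^{\kappa+1}(I-zF)^{-1}$. By concavity of $\log\det$, the Hessian of $\theta'\mapsto\operatorname{tr}(V_\mu(\theta)^{-1}V_\mu(\theta'))$ at $\theta$ dominates that of $W_\mu$. Therefore
$$2\langle\Pi,\dot HR\dot K\rangle_\mu\le\|\dot HRK+HR\dot K\|^2_\mu .$$
Replace $(\dot H,\dot K)$ by $(\pm t\dot H,\dot K/t)$ and optimize over $t$. This gives
$$|\langle\Pi,\dot HR\dot K\rangle_\mu|\le\mathfrak C\,\|\dot HRK\|\,\|HR\dot K\|.$$
The inequality extends to complex directions by taking real and imaginary parts.

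Write $\mathsf E=\sum_ar_al_a^*$ with dual bases. For fixed $b,c\in\mathbb R^m$, take $\dot H=bl_a^*$ and $\dot K=r_ac^\top$, and sum over $a$. We obtain
$$|\langle\Pi,z^{\kappa+1}h\rangle_\mu|\le\mathfrak C\sum_a\|l_a^*RK\|\,\|HRr_a\|,\qquad h=bc^\top\sum_{\lambda\in\Lambda^c}\frac1{1-\lambda z}.$$
The left side does not depend on the bases. By (F2), the infimum of the sum on the right is at most the sum of the Hankel singular values of $g^c$, which tends to zero. Since $\|h\|=O(\sigma^{-1/2})$, formulas (5.6) and (5.8) give $b^\top G(\bar\tau_*)c=0$. Thus $G(\bar\tau_*)=0$.

It remains to treat the other blocks of $\mathcal G=\mathcal G_{\theta_*}(\lambda)$. The recursions for $x$ and $p$ at $\theta_*$, together with criticality, give
$$\mathcal G\,(K_*,F_*)^\top=\lambda\,\mathcal G\,(0,I)^\top,\qquad(H_*^\top,F_*^\top)\,\mathcal G=\lambda\,(0,I)\,\mathcal G .$$
The point $\lambda=\bar\tau_*$ is not an eigenvalue of $F_*$. So the first identity shows that the upper right block vanishes, and the second that the lower blocks vanish. This contradicts (B1).

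**Step 3: There are no cancellations in the interior.** Now $\Lambda^B$ is empty. If $r=q$, then $\Pi_*=\Pi_0$ by Theorem 1. This contradicts $\|\Pi-\Pi_0\|\ge\eta$. So let $r<q$.

Suppose that $m\ge2$. By (6.2), the first two derivatives of $W_\mu$ at $\theta$ converge to those of $W$ at $\operatorname{diag}(\theta_*,F_2)$. This point is therefore second order critical. Insert off-diagonal blocks $a\gamma$ and $a\beta$, with $a$ small. As in (3.1), $W$ changes by
$$-2a^2\sum_{j\ge1}\mathbb E[u_t^\top\gamma F_2^{j-1}\beta v_{t-j}]+O(a^4).$$
The sum is bilinear in $(\beta,\gamma)$ and has a fixed sign, so it vanishes identically, also for complex matrices. Let the columns of $\beta$ be multiples of an eigenvector of $F_2$ with eigenvalue $\lambda$. This gives $\mathcal G_{\theta_*}(\lambda)=0$, contrary to (B1).

Suppose that $m=1$. Here we use a variant of the argument of Åström and Söderström. Put $\ell=2q+\kappa$. Write $\Pi=a/b$ with $b=\det(I-zF)$ and $\deg a\le q+\kappa$, and likewise $\Pi_0=a_0/b_0$.

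The derivatives of $\Pi$ lie in the span of $z/b^2,\dots,z^\ell/b^2$. By minimality and (F1), they fill this span. Pass to the limit, and keep the letters $a,b$ for the limit polynomials. Then
$$\Pi_*-\Pi_0=\frac{zd}{bb_0}$$
for a polynomial $d$ of degree less than $\ell$, and this function is $\mu_0$-orthogonal to $z/b^2,\dots,z^\ell/b^2$.

Put $\varphi=b_0/(a_0b^2)$, and let $T_{\bar\varphi}$ be multiplication by $\bar\varphi$ followed by projection onto $H^2$. Since $f$ is proportional to $|b_0/a_0|^2$, the first $\ell$ Taylor coefficients of $T_{\bar\varphi}(d/(ba_0))$ vanish.

The space $\{d'/(ba_0):\deg d'<\ell\}$ is invariant under the backward shift, and hence under $T_{\bar\varphi}$. Its elements are determined by their first $\ell$ coefficients. Since $T_{\bar\varphi}$ has the inverse $T_{1/\bar\varphi}$, we get $d=0$. So $\Pi_*=\Pi_0$, which is again a contradiction. ∎

*Proof of Proposition 3.* We use the following inequality of Klein and Rio (2005). Let $\xi_t$ be independent centered Euclidean vectors with $|\xi_t|\le b$. Put
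$$S=\Big|\sum_t\xi_t\Big|,\qquad v=\sup_{|y|=1}\sum_t\mathbb E\langle y,\xi_t\rangle^2+2b\,\mathbb ES .$$
Then $\operatorname{Var}S\le v$ and $\mathbb P(|S-\mathbb ES|\ge x)\le2\exp(-x^2/(2v+3bx))$.

Put $a=\frac12-\frac1{2+\delta}$ and $\Sigma_Z=\operatorname{Cov}(Z_1)$. Let $\tilde Z_t$ be $Z_t$ truncated at $n^{1/(2+\delta)}$ and then centered. Almost surely for large $n$, no $Z_t$ with $1\le t\le n$ is truncated. The centering is $O(n^{-1/2-a})$, and the covariance changes by $O(n^{-a})$. Also $|X_0|+|X_n|=O(n^{1/2-a})$ almost surely.

Summing the state recursion gives, uniformly on $\mathbb T$,
$$n^{-1/2}\sum_{t=1}^nY_tz^t=\Phi(z)d_n(z),\qquad d_n(z)=n^{-1/2}\sum_{t=1}^n\tilde Z_tz^t+O(n^{-a}),$$
where $\Phi(z)=C(I-zA_\Delta)^{-1}$.

Fix a complex vector $c$ and an arc $J$ containing $\ell$ grid points $z_j$. Apply the inequality to $\xi_t=n^{-1/2}c^*\tilde Z_t\,(z_j^t)_{z_j\in J}$. Here $b\le\mathfrak Cn^{-a}\sqrt\ell$, and Parseval's identity on the grid gives $v\le\mathfrak C(1+n^{-a}\ell)$. There are $O(n^2)$ sets of consecutive grid points. By the Borel–Cantelli lemma, eventually all arcs satisfy
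$$\Big|\Big(\sum_{z_j\in J}|c^*d_n(z_j)|^2\Big)^{1/2}-(\ell\,c^*\Sigma_Zc)^{1/2}\Big|\le\mathfrak C\big(\sqrt{\log n}+n^{-a/3}\sqrt\ell\big).$$

Let $\nu_n=(2n)^{-1}\sum_jd_n(z_j)d_n(z_j)^*\delta_{z_j}-\Sigma_Z\,d\omega/2\pi$. Squaring and polarizing gives $|\nu_n(J)|\le\mathfrak C\,\psi(|J|)$ for all arcs, where
$$\psi(x)=\sqrt{x\log n/n}+\log n/n+n^{-a/3}x .$$
Now $\mu_n-\mu_0=\Phi\nu_n\Phi^*$, and $\Phi$ is smooth. For $|\lambda|=1-s/2$, integrate by parts starting at the point of $\mathbb T$ where $|1-\lambda z|$ is smallest. Together with the maximum principle this gives
$$\|\mu_n-\mu_0\|_s\le\mathfrak C\psi(\pi)+\mathfrak C\int_0^\pi\frac{\psi(x)}{(s+x)^2}\,dx .$$
For $s=M\log n/n$, the right side is at most $\mathfrak CM^{-1/2}+o(1)$. ∎

*Proof of Theorem 2.* By (2.3) and (F1), $W$ has a positive definite Hessian on a small closed ball $\mathcal U$ in a chart around $\Pi_0$. Since $\mu_n\to\mu_0$ weakly, $W_n\to W$ in $C^2(\mathcal U)$. So eventually $W_n$ has exactly one critical point in $\mathcal U$. This point minimizes $W_n$ on $\mathcal U$ and tends to $\Pi_0$.

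Choose $\eta$ so that every filter of order at most $q$ within distance $\eta$ of $\Pi_0$ lies in $\mathcal U$. Choose $\epsilon$ as in Proposition 2, and so small that the bound in (5.4) is less than $\eta^2$. Finally choose $M$ by Proposition 3, so that eventually $\|\mu_n-\mu_0\|_{M\log n/n}\le\epsilon$.

By Proposition 2, every local minimum in $\Theta_{q,n}$ has its filter in $\mathcal U$. If $m\ge2$, the same holds for every second order critical point. By (5.4), it also holds for every $\theta\in\Theta_{q,n}$ with $W_n(\theta)\le W_n(\theta_0)$. All assertions follow. ∎

### 5.3 Proof of Theorem 3

We add a narrow resonance to a best filter of order $q-2$. A suitable local shape of the periodogram holds the resonance in place, and this shape occurs by chance at many frequencies. Put $s=2c\log n/n$ and fix $\tau=e^{i\omega_*}$ with $0<\omega_*<\pi$.

**Step 1: The filter of lower order.** By (2.3), a minimizing sequence for $W$ on $\Theta_{q-2}$ has filters bounded in $H^2$. A weak limit $\Pi_*$ has order at most $q-2$, because the rank bound for Hankel matrices passes to the limit. It is a minimizer by weak lower semicontinuity.

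By Lemma 1 its order is exactly $q-2$. By (B2) it is the unique minimizer in a compact chart neighbourhood $\mathcal U$. Let $\varepsilon_t$ be its residuals and $V_*$ their covariance. Then $\det V_*>\det V_0$.

The matrix $P=\Pi_*(\bar\tau)$ is invertible by Lemma 2. Put
$$S=2\pi f(\omega_*),\qquad S_*=P^{-1}V_*(P^*)^{-1},\qquad g=\sum_{j\ge1}\tau^j\,\mathbb E[Y_{t-j}\varepsilon_t^\top]\,(P^*)^{-1}.$$
Expand $PgP^*$ in powers of $\tau$. For $l\ge1$, the coefficient of $\tau^l$ is $\mathbb E[\varepsilon_{t-l}\varepsilon_t^\top]$. For $l\le0$, it is the covariance of $\varepsilon_t$ with the part of $\varepsilon_{t-l}$ that involves $Y_j$, $j<t$. This part is a linear function of $x_t$ if $\kappa=0$, and of $v_{t-1}$ if $\kappa=1$. So these coefficients vanish by (3.1). Thus $P(g+g^*)P^*=PSP^*-V_*$, that is,
$$S-g-g^*=S_*>0.\tag{5.9}$$

**Step 2: A shape that creates a local minimum.** Let $\mathcal D=\{w\in\mathbb C:|w-2|\le1\}$ and
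$$h_*(w)=-g+\frac{3S_*}{2(w+1)}.$$
Suppose that $\tau_n\in\mathbb T$ tends to $\tau$, that $\mu_n\to\mu_0$ weakly, and that
$$\sup_{w\in\mathcal D}\big|\mathcal C_{\mu_n-\mu_0}(\tau_n(1-sw))-h_*(w)\big|\le\epsilon_0\tag{5.10}$$
for a sufficiently small fixed $\epsilon_0$.

Put $\lambda=\tau_n(1-sw)$ and $k_\lambda(z)=z^{\kappa+1}/(1-\lambda z)$. We minimize $W_n$ over the filters
$$\Pi=\Pi^I-Rk_\lambda-\bar Rk_{\bar\lambda},\qquad\Pi^I\in\mathcal U,\quad w\in\mathcal D,\quad R\in\mathbb C^{m\times m},\ \operatorname{rank}R\le1.\tag{5.11}$$
Let $\Gamma=\int|k_\lambda|^2d\mu_n$ and $b=\int k_\lambda\,d\mu_n\,(\Pi^I)^*$. By (6.3), (5.9) and (5.10),
$$2s\operatorname{Re}w\;\Gamma=\Big(1+3\operatorname{Re}\frac1{w+1}\Big)S_*+O(\epsilon_0)+o(1).$$

To evaluate $b$, put $\varphi(z)=z^{\kappa+1}\Pi^I(1/z)^\top$. The functions $(\varphi(z)-\varphi(1/\lambda))/(1-\lambda z)$ lie in a compact set of continuous functions on $\mathbb T$. Weak convergence therefore gives
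$$b=\int k_\lambda\,d\mu_0\,(\Pi^I)^*+\mathcal C_{\mu_n-\mu_0}(\lambda)\,\varphi(1/\lambda)+o(1).$$
So $b$ is uniformly bounded. If $\Pi^I\to\Pi_*$, then
$$\tau^{\kappa+1}b=(g+h_*(w))P^*+O(\epsilon_0)+o(1)=\frac{3S_*P^*}{2(w+1)}+O(\epsilon_0)+o(1).$$

By (6.3), the cross term between $k_\lambda$ and $k_{\bar\lambda}$ is bounded. With entrywise real parts, we obtain
$$V_n(\Pi)=V_n(\Pi^I)+2\operatorname{Re}(R\Gamma R^*-Rb-b^*R^*)+O(|R|^2)$$
and
$$V_n(\Pi)\ge V_n(\Pi^I)-\mathfrak CsI+(\mathfrak Cs)^{-1}\operatorname{Re}(RR^*).$$
The minimum over (5.11) is therefore attained, with $R=O(s)$ and $\Pi^I\to\Pi_*$.

For such $\Pi^I$, expand $\log\det$ and take the best rank one approximation. This gives
$$\begin{aligned}W_n(\Pi^I)-\min_RW_n(\Pi)&=2\big\|\Gamma^{-1/2}bV_*^{-1/2}\big\|_{\rm op}^2+o(s)\\&=s\left(\frac{9\operatorname{Re}w}{|w|^2+5\operatorname{Re}w+4}+O(\epsilon_0)+o(1)\right).\end{aligned}$$
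The fraction has its unique maximum at $w=2$. For small $\epsilon_0$, the minimizer thus has $|w-2|<1$ and $R\ne0$.

Every parameter in $\Theta_q$ near a block diagonal representation of this minimizer has a filter of the form (5.11). So we have found a local minimum of $W_n$. It satisfies $\rho(F)\le1-s/2$, and its value tends to $\log\det V_*$.

**Step 3: The shape arises from a local change of the spectrum.** Write $(g-g^*)/(2i)=J_+-J_-$ with $J_\pm\ge0$. For large $T$, define
$$\varrho(t)=\Big(\frac{3S_*}{1+t^2}-g-g^*\Big)\mathbf 1_{[-T,T]}(t)+2\pi J_+\mathbf 1_{(T,eT]}(t)+2\pi J_-\mathbf 1_{[-eT,-T)}(t).$$
By (5.9), $S+\varrho$ is uniformly positive definite. Direct integration shows that
$$h_\varrho(w)=\frac1{2\pi}\int\frac{\varrho(t)}{w+it}\,dt\longrightarrow h_*(w)\qquad(T\to\infty),$$
uniformly on $\mathcal D$. Fix $T$ so that the error is less than $\epsilon_0/2$.

Choose centers $\omega^{(j)}=\omega_*+6jTs$ for $1\le j\le n^{1-\eta/2}$. They tend uniformly to $\omega_*$, and the windows $\omega^{(j)}+s[-eT,eT]$ are disjoint. Let $\mathcal A_j$ be the event (5.10) with $\tau_n=e^{i\omega^{(j)}}$.

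The innovations $e_t$ are i.i.d. Gaussian. Their Fourier coefficients $n^{-1/2}\sum_{t=1}^ne_te^{-it\omega}$ at the points $\omega=2\pi l/n\in(0,\pi)$ are independent with covariance $V_0$. Define $\mathbb P_j$ by changing these covariances to
$$\Pi_0(\bar\tau)\Big(S+\varrho\big((\omega-\omega^{(j)})/s\big)\Big)\Pi_0(\bar\tau)^*$$
and leaving the remaining randomness unchanged. Only $O(ns)$ coefficients are affected.

We claim that $\mathbb P_j(\mathcal A_j)\to1$ uniformly in $j$. Let $\lambda=e^{i\omega^{(j)}}(1-sw)$ with $|w-2|\le3/2$. Under $\mathbb P_j$, the covariance matrix of $(e_1,\dots,e_n)$ has bounded operator norm.

The normalized Fourier transform of $Y$ equals $\Pi_0^{-1}$ times that of $e$, up to an error $O(n^{-1/2})$ in $L^2$. This error changes $\mathcal C_{\mu_n}(\lambda)$ by $O(n^{-1/2}\log n)$ in $L^1$. The remaining Gaussian quadratic form has variance at most
$$\mathfrak Cn^{-2}\sum_l|1-\lambda z_l|^{-2}=O(1/(ns))\to0,$$
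where $z_l$ runs through the $2n$ grid points.

Its mean has two parts. The unperturbed covariance contributes $\mathcal C_{\mu_0}(\lambda)+O(|\lambda|^{2n})$. The perturbation enters through Fejér weights, which are concentrated on the scale $1/n=o(s)$. Its contribution is therefore a Riemann sum for $h_\varrho(w)$ with mesh $2\pi/(ns)$, up to $o(1)$. The mirror window contributes $O(s)$.

Hence $\mathcal C_{\mu_n-\mu_0}(\lambda)\to h_\varrho(w)$ in $L^1(\mathbb P_j)$, uniformly in $w$ and $j$. Cauchy's formula turns this into convergence of the supremum over $\mathcal D$, which proves the claim.

**Step 4: The shape occurs often.** We use the truncated second moment method of signal detection (Ingster and Suslina 2003). Under $\mathbb P$, the densities $L_j=d\mathbb P_j/d\mathbb P$ are independent. Their explicit Gaussian form and the law of large numbers give $\mathbb P_j(L_j\le e^{\mathfrak Cns})\to1$, with $\mathfrak C$ independent of $c$.

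Divide the windows into groups of size $b_n=\lfloor n^{\eta/2}/4\rfloor$. For one group, put
$$U=\frac1{b_n}\sum_jL_j\mathbf 1\{L_j\le e^{\mathfrak Cns}\},\qquad\mathcal A=\bigcup_j\mathcal A_j .$$
Then $\mathbb EU\to1$, and $\operatorname{Var}U\le e^{\mathfrak Cns}/b_n\to0$ if $c$ is small. Moreover,
$$\mathbb E[U\mathbf 1_{\mathcal A^c}]\le\max_j\mathbb P_j(\mathcal A_j^c)\to0 .$$
Hence $\mathbb P(\mathcal A)\to1$, uniformly over the groups.

By Markov's inequality, with probability tending to one at least $n^{1-\eta}$ groups contain a window satisfying (5.10). Step 2 gives a local minimum for each of them, and different windows give different poles. It remains to take $c<\frac12\log(\det V_*/\det V_0)$. ∎

### 5.4 Proof of Corollary 1

Let $\Omega$ be the stabilizing solution of the Riccati equation of the sampled model (Schlemm and Stelzer 2012, Proposition 2.1). By the implicit function theorem it is analytic in $\vartheta$. Define
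$$U=\begin{pmatrix}I&0\\\Omega_{21}\Omega_{11}^{-1}&I\end{pmatrix},\qquad\Psi(\vartheta)=(\theta,\mathsf V)=(U^{-1}e^{A\Delta}U,\ \Omega_{11}).$$
In the model $\vartheta$, the transformed filtered state $v_t=U^{-1}\Pr_tX_{t\Delta}$ satisfies $v_{t+1}=\theta v_t+\binom{e_{t+1}}0$. So $\Pi_\theta$, with $\kappa=1$, is its innovation filter. The closed loop matrix is conjugate to $\theta\operatorname{diag}(0,I)$, and hence $\rho(\vartheta)=\rho(F)$.

We show that $\theta$ is minimal. Let $P>0$ solve $AP+PA^\top+B\Sigma_LB^\top=0$. Suppose that $b^*A=\lambda b^*$ and $CPb=0$ for some $b\ne0$. The last $q$ rows of
$$(A+\bar\lambda)Pb+B\Sigma_LB^\top b=0$$
show that $-\bar\lambda$ is an eigenvalue of $A_{22}$. This contradicts (C1).

So the covariance function $Ce^{At}PC^\top$ has degree $N$. By (C3), $A$ is a polynomial in $e^{A\Delta}$, and the sampled covariance sequence also has degree $N$. Therefore $(\theta,B,C)$ is minimal. By the eigenvector test, this is equivalent to minimality of $(F,K,H)$.

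Next, $\Psi$ is injective. By (C3), the sampled covariances determine the continuous-time covariances. By (C1), these determine $\Sigma_L$ and the transfer function, which is the minimum phase spectral factor normalized by $CB=I$. So two parameters with the same image differ by a change of basis in the last $q$ coordinates. The map $\Psi$ commutes with such changes, and only the identity fixes a minimal $\theta$.

The sets $\Theta^c$ and $\mathcal P_q$ are open in the same Euclidean space. By invariance of domain, $\Psi$ is a homeomorphism onto an open subset of $\mathcal P_q$. It therefore preserves local minima, and Theorems 1 and 2 apply.

Finally, compose $\Psi$ with the polynomial of Proposition 1. The result is an analytic function that vanishes on no open set. Its zero set is closed and Lebesgue null. ∎

## 6 Auxiliary result

For a finite list $\Lambda$ of points in the open disc, with repetitions allowed, let $\mathcal R(\Lambda)$ be the space of matrix functions
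$$\frac{P(z)}{\prod_{\lambda\in\Lambda}(1-\lambda z)},\qquad\deg P<\#\Lambda .$$
Commas in the argument of $\mathcal R$ denote concatenation of lists. Put
$$\chi(\Lambda,\Lambda')=\max_{\lambda\in\Lambda,\,\lambda'\in\Lambda'}\frac{\sqrt{(1-|\lambda|^2)(1-|\lambda'|^2)}}{|1-\lambda\bar\lambda'|}\le1 .$$
The following bounds use the standard Blaschke product estimate for such spaces. They do not require the points to be separated.

**Lemma 3.** *Every $g\in\mathcal R(\Lambda)$ has a representation*
$$g(z)=\int\frac{\sqrt{1-|\lambda|^2}}{1-\lambda z}\,\mathfrak m(d\lambda),\tag{6.1}$$
*where the matrix measure $\mathfrak m$ has total variation at most $\mathfrak C\|g\|$ and is supported on the circles $|\lambda-\lambda_i|=(1-|\lambda_i|)/2$, $\lambda_i\in\Lambda$.*

*If $g'\in\mathcal R(\Lambda')$ and both lists lie in $\{|\lambda|\le1-s\}$, then for $|j|\le2$,*
$$\Big|\int z^jg\,d\nu\,g'^*\Big|\le\mathfrak C\,\|\nu\|_s\,\chi(\Lambda,\Lambda')\,\|g\|\,\|g'\|.\tag{6.2}$$
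*The constants depend only on the matrix sizes and the lengths of the lists.*

*Proof.* The function $\phi(\lambda)=\lambda^{-1}g(1/\lambda)$ is rational, vanishes at infinity and has its poles in $\Lambda$. Let $O$ be the union of the discs bounded by the stated circles. Then
$$g(z)=\frac1{2\pi i}\oint_{\partial O}\frac{\phi(\lambda)}{1-\lambda z}\,d\lambda .$$
Let $\mathcal B(\lambda)=\prod_i(\lambda-\lambda_i)/(1-\bar\lambda_i\lambda)$. The function $\mathcal B\phi$ belongs to $H^2$ and has norm $\|g\|$. Each factor of $\mathcal B$ has modulus at least $1/5$ on $\partial O$. Thus
$$|\phi(\lambda)|\le\mathfrak C\|g\|(1-|\lambda|^2)^{-1/2}\qquad\text{on }\partial O .$$
Since $\oint_{\partial O}|d\lambda|/(1-|\lambda|^2)\le\mathfrak C$, this proves (6.1).

For $|z|=1$ we have
$$\frac1{(1-\lambda z)(1-\bar\lambda'\bar z)}=\frac1{1-\lambda\bar\lambda'}\left(\frac1{1-\lambda z}+\frac1{1-\bar\lambda'\bar z}-1\right).\tag{6.3}$$
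Insert (6.1) for $g$ and $g'$. Moving a point within its disc changes the quotient defining $\chi$ by at most a constant factor. This gives (6.2) for $j=0$.

Finally,
$$\mathcal C_{z\nu}(\lambda)=\frac{\mathcal C_\nu(\lambda)-\mathcal C_\nu(0)}\lambda,\qquad\mathcal C_{\bar z\nu}(\lambda)=\int\bar z\,d\nu+\lambda\,\mathcal C_\nu(\lambda),$$
and the same identities hold with $z$ and $\bar z$ exchanged. The maximum principle and Cauchy's estimate give $\|z^{\pm1}\nu\|_s\le\mathfrak C\|\nu\|_s$. This proves the remaining cases. ∎
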